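# On the undecidability of the minimum distance of bivariate bicycle code families

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bivariate bicycle code is specified by two polynomials and a torus. Fixing the polynomials gives a family of two-dimensional translation-invariant quantum LDPC codes. We show that no algorithm can check a proposed formula for the distance of such a family. There are fixed polynomials $a,b_0,b_1$ and constants $c,C$ such that, given $r$, it is undecidable whether the code with polynomials $a$ and $b_0+x^rb_1$ has distance $cL$ on the $CrL\times L$ torus for every $L$ not divisible by 3. This holds even if the distance is promised otherwise to have a smaller leading coefficient. The check weight is bounded by a very large absolute constant. We also show that, when the check weight is unrestricted, the distance of a single bivariate or generalized bicycle code on $n$ qubits is NP-hard to approximate within an additive $n^{1/2-\varepsilon}$. Both results rest on a lemma that turns local cost functions on strings of the toric code into Hamming weights in a bicycle code.

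## I. Introduction

In 1997, Kitaev [1] showed that quantum information can be protected by repeating one local pattern of checks over a torus. Kovalev and Pryadko [2] introduced generalized bicycle codes, in which the pattern is given by an arbitrary pair of polynomials. Bravyi et al. [3] found that the two-variable versions, called bivariate bicycle (BB) codes, can need far fewer qubits than the surface code. They are now among the leading candidates for a quantum memory.

Much about these codes follows from the two polynomials. Two-dimensional translation-invariant topological stabilizer codes are locally equivalent to copies of the toric code [4], [5], and the dimension of a BB code can be found with Gröbner bases [6]. The distance has resisted such a treatment. There are algebraic bounds and decompositions [7], [8], but exact values are usually computed one torus at a time [3], [6]. One would like a procedure that takes the polynomials and returns the distance as a function of the size.

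**Hardness of distance problems.** Vardy [9] proved that finding the distance of a classical linear code is NP-hard. Kapshikar and Kundu [10] proved the same for stabilizer codes, including an additive gap of order $\sqrt n$ under randomized reductions. Grigorescu, Jha and Samperton [11] gave a proof through hypergraph products. Ostrovsky [12] and Kapshikar [13] recently made the additive gap linear. These reductions place an arbitrary classical code inside the check matrix, so they do not produce BB codes. They also concern one finite code, and leave open whether a highly symmetric family can be analysed once and for all.

For translation-invariant codes, minimum-weight *decoding* is known to be NP-hard [14], [15], with the instance written into the syndrome. Translation-invariant tilings and Hamiltonians give hard and undecidable problems [16]–[18], using nonlinear constraints or non-Pauli interactions. None of these resources is available in the distance problem. We know of no earlier undecidability result for the distance of translation-invariant stabilizer codes.

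### A. Our results and proof overview

Our main result concerns a family in which only one exponent varies.

**Theorem 1.** *There are polynomials $a,b_0,b_1\in\mathbb F_2[x^{\pm1},y]$, positive integers $c,C$, and a computable map from Turing machines $\mathsf M$ to positive integers $r$ with the following property. For $L\ge1$ not divisible by 3, let $d_r(L)$ be the distance of the BB code with polynomials $a$ and $b_0+x^rb_1$ on the $CrL\times L$ torus.*

1. *If $\mathsf M$ does not halt, then $d_r(L)=cL$ for every such $L$.*
2. *If $\mathsf M$ halts, then for some $\varepsilon>0$ we have $d_r(L)\le(c-\varepsilon)L$ for all sufficiently large such $L$.*

Thus one cannot decide whether a distance formula is correct, or even whether its leading coefficient is correct. The check weight is at most an absolute constant, though a very large one. The number $\varepsilon$ depends on $\mathsf M$.

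The same method gives hardness for a single code.

**Theorem 2.** *The minimum distance problem for BB codes of unrestricted check weight is NP-complete. For every $\varepsilon>0$, approximating the distance of such a code on $n$ qubits within an additive $n^{1/2-\varepsilon}$ is NP-hard under deterministic reductions. Both statements also hold for generalized bicycle codes.*

We regard the $y$ direction as time, so that a logical string of the toric code is the trajectory of a particle. Lemma 1 lets us charge trajectories according to any finite list of local parities, while using only the two polynomials of a BB code. Its starting point is the argument of [10] for graphs without 4-cycles, in which each further column can cancel only one entry of a given column. Theorem 2 follows from this lemma directly.

For Theorem 1, the boundary conditions force three particles to be present. They act as a wall, a ball and a piston, and the distance from the wall to the piston stores an integer. The encoding of counters in this integer is Minsky's [19], and computing with colliding particles is familiar from signal machines [20]. Each completed computation lowers the weight slightly.

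The difficulty is to enforce the rules of collision. Hamming weight is subadditive, so particles can only attract, and an attraction would normally make them travel side by side instead of computing. We therefore filter out all free motion, and mark each kind of collision by a sparse signature. Two signatures cancel enough weight to pay for themselves only when they meet as a rule prescribes.

*Organization of the paper.* Section II gives definitions. Section III proves Lemma 1. Sections IV and V prove Theorems 2 and 1, respectively. Three combinatorial claims are proved in the appendix.

## II. Preliminaries

### A. Bivariate bicycle codes

We identify a polynomial $f$ over $\mathbb F_2$ with its set of monomials, called *points*, and write $|f|$ for their number.

Let $a,b\in\mathbb F_2[x^{\pm1},y]$ act by multiplication on $\mathbb F_2[x,y]/(x^\ell-1,y^L-1)$. The BB code on the $\ell\times L$ torus is the CSS code on $n=2\ell L$ qubits with check matrices $(a\,|\,b)$ and $(b^T|\,a^T)$. A *logical operator* is a pair $(f,g)$ with $af+bg=0$ that is not of the form $(b\psi,a\psi)$.

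The distance is the least value of $|f|+|g|$ over logical operators. One type of operator suffices, since inverting $x,y$ and swapping the blocks exchanges the two types of check [3]. If $\gcd(\ell,L)=1$, the translation group is cyclic and the code is a generalized bicycle code.

### B. Cycles and their cost

Fix $\chi\in\{1,3\}$ and $L$ coprime to $\chi$. In the ring $\mathbb F_2[z^{\pm1},y]/(y^L-1)$ put
$$h=1+z^\chi,\qquad \beta=1+z^2y .$$
Note that $h$ is not a zero divisor. For $p=\sum_t p_t(z)y^t$ we call $p_t$ the *slice* at time $t$. The *cell* $(t,i)$ consists of the points of slice $t$ whose exponent of $z$ is $i$ modulo $\chi$.

We call $p$ a *cycle* if $h$ divides $\beta p$, and then write $j(p)=\beta p/h$. This condition says $p_t\equiv z^2p_{t-1}\pmod h$, which implies $p_t\equiv z^{2L}p_t \pmod h$. Since $\gcd(2L,\chi)=1$, the cycles are exactly the polynomials whose $\chi L$ cells all have the same parity. We call a cycle *even* or *odd* accordingly. The even cycles are the multiples of $h$.

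**Definition 1.** Given a list of *terms* $\alpha_1,\dots,\alpha_J\in\mathbb F_2[z^{\pm1},y]$, with repetitions allowed, the cost of a cycle at time $t$ is
$$\mathrm{cost}_t(p)=|p_t|+|j(p)_t|+\sum_{i=1}^J|(\alpha_ip)_t| .$$

Positive integers $o_1,\dots,o_m$ are *independent* if $\sum c_io_i\neq0$ for all integers $c_i$ with $0<\sum|c_i|\le8$. Such integers, of size $\mathrm{poly}(m)$, can be chosen greedily in polynomial time, since at most $8(2i)^7$ values are excluded at step $i$.

### C. The minimum distance problem

**Problem 1** (Distance of a BB code).

- INSTANCE: Polynomials $a,b$, side lengths $\ell,L$ in unary, and an integer $d_0$.
- YES: The distance is at most $d_0$.
- NO: The distance exceeds $d_0$. In the additive gap version, it exceeds $d_0+n^{1/2-\varepsilon}$.

**Problem 2** (Distance of a BB family).

- INSTANCE: A positive integer $r$.
- YES: $d_r(L)=cL$ for all $L$ not divisible by 3, in the notation of Theorem 1.
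- NO: The formula fails for some such $L$.

A *register program* has states $q=1,\dots,Q$ and multipliers $\mu_q\in\{2,3,\frac12,\frac13\}$. In state $q$ it replaces its register $\nu$ by $\mu_q\nu$. It then moves to $\mathrm{next}(q,\mu_q\nu\bmod6)$, which is a state or *halt*.

**Fact 1** (Minsky [19]). *There are a fixed register program and a computable map from Turing machines $\mathsf M$ to integers $i\ge2$ with the following property. Let $\nu_*$ be a positive integer coprime to 6, and start in state 1 with $\nu=2^i\nu_*$. Then the register is always an integer multiple of $\nu_*$. The program halts if and only if $\mathsf M$ does, and in that case it ends with $\nu=2\nu_*$.*

This is a universal two-counter machine whose counters are the exponents of 2 and 3. The residue modulo 6 performs both zero tests. We pad pure tests with an increment and a decrement, and set the counters to $(1,0)$ before halting.

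## III. Lower bound on the distance of layered codes

Let $\alpha_1,\dots,\alpha_J$ be terms of degree at most $T\ge1$ in $y$, and let $K\ge1$ be an integer. Put
$$W=3\big(K(T+1)(2T+1)+J+1\big)+1 .$$
Set $\alpha_i=1$ for $J<i\le J+W$; these extra terms are not counted in $\mathrm{cost}_t$. Choose independent integers $o_1,\dots,o_{J+W}$ and any $M>8\max o_i$. With $z=x^M$, define
$$A=\sum_{i=1}^{J+W}x^{o_i}\alpha_i,\qquad a=h,\qquad b=\beta+hA. \tag{1}$$
The numbers $W$, $o_i$ and $M$ can be chosen knowing only $J$, $T$ and $K$. Let $w$ be the largest absolute value of an exponent of $x$ in $a$ or $b$.

**Lemma 1.** *Let $\gcd(L,\chi)=1$ and $\chi M\mid\ell$. The distance $d$ of the code (1) on the $\ell\times L$ torus satisfies the following.*

1. *For every odd cycle $p$, we have $d\le W|p|+\sum_t\mathrm{cost}_t(p)$.*
2. *If $d<\ell/(2w+1)$, there are an odd cycle $p$ and a set $B\subseteq\mathbb Z_L$ such that*
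$$d\ge\chi WL+K|B|+\sum_{t\notin B}\mathrm{cost}_t(p).$$

So a logical operator can avoid the cost of a slice only by paying $K$, which we are free to choose.

The proof uses the following expansion property, proved in the appendix. Write $O=\{0,o_1,\dots,o_{J+W}\}\subseteq\mathbb Z_M$ and $O^*=\{o_{J+1},\dots,o_{J+W}\}$.

**Claim 1.** *Let $P_0\subseteq P_1\subseteq P_2$ and $U$ be subsets of $\mathbb Z_M$, with $|P_0|\ge2$. Suppose that for all $i\in\{0,1\}$, $m\in P_i$ and $\rho\in O^*$, either $m+\rho\in U$, or $m+\rho-o\in P_{i+1}$ for some $o\in O\setminus\{\rho\}$. Then $|U\cup P_2|\ge(4W-1)/3$.*

*Proof of Lemma 1.* We first work on the cylinder, that is, without the relation $x^\ell=1$. Split a polynomial into *layers* by writing $g=\sum_{m=0}^{M-1}x^mg_m(z,y)$, and read layer indices modulo $M$.

The equation $af+bg=0$ is $h(f+Ag)=\beta g$. It says that each $g_m$ is a cycle and that
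$$f_m=j(g_m)+\phi_m,\qquad \phi_m=\sum_i z^{\epsilon(m,i)}\alpha_i\,g_{m-o_i}, \tag{2}$$
where $\epsilon(m,i)\in\{0,1\}$ is a carry. Each $\phi_m$ is also a cycle. The solution is a logical operator exactly when $a\nmid g$, that is, when some $g_m$ is odd.

For part 1, take $g_0=p$ and all other layers of $g$ zero. The weight is $W|p|+\sum_t\mathrm{cost}_t(p)$. Since $a$ divides $x^\ell-1$, the image of $g$ on the torus is still not a multiple of $a$. Passing to the torus does not increase weight.

For part 2, a logical operator of weight $d<\ell/(2w+1)$ misses more than $2w$ consecutive columns. Cut the torus there and lift $(f,g)$ to the cylinder. Then $af+bg$ lies within fewer than $\ell$ consecutive columns and vanishes modulo $x^\ell-1$, so it is zero. The lift is a logical operator, since a trivial solution has a trivial image. Call $|f_m|+|g_m|$ the weight of layer $m$.

We observe that
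$$\text{if $g_m$ or $\phi_m$ is odd, then layer $m$ has weight at least $\chi L$.} \tag{3}$$
This is clear when $g_m$ is odd. Otherwise, $f_m$ has a point in each cell where $j(g_m)$ is empty. The cell $(t,i)$ of $j(g_m)$ is empty unless $g_m$ occupies $(t,i)$ or $(t-1,i-2)$. Each occupied cell of $g_m$ therefore excuses at most two cells, and it holds at least two points. This proves (3).

*Case (i): at least two of the $g_m$ are odd.* Let $P_0=P_1=P_2=\{m:g_m\text{ odd}\}$ and $U=\{m:\phi_m\text{ odd}\}$. By (2), these sets satisfy the hypothesis of Claim 1. By (3),
$$d\ge\chi L(4W-1)/3\ge\chi WL+KL .$$
We take $B=\mathbb Z_L$.

*Case (ii): exactly one $g_m$ is odd.* After a translation it is $g_0$, which we call $p$. For $\rho\in O^*$ the cycle $\phi_\rho$ is odd. So the layers in $O^*$ have total weight at least $\chi WL$.

Call $t$ *crowded* if $(g_m)_t\ne0$ for some $m\neq0$. Let $B$ be the set of times $t$ for which $[t-T,t]$ contains a crowded time. For $t\notin B$, equation (2) shows that the layers $0,o_1,\dots,o_J$ have total weight exactly $\mathrm{cost}_t(p)$ in slice $t$.

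It remains to find weight $K|B|$ in the layers outside $O$. Fix a crowded $t$. Let $P_i$ be the set of $m$ such that $g_m$ has a point during $[t-iT,t]$. Let $U$ be the set of $m$ such that $f_m$ has a point during $[t-T,t]$.

By (2), a nonzero slice of $g_m$ contributes to the same slice of $f_{m+\rho}$. It can be cancelled only by a layer $g_{m+\rho-o}$ with $o\in O\setminus\{\rho\}$, using points at that time or at most $T$ steps earlier. So Claim 1 applies, and at least
$$(4W-1)/3-|O|=K(T+1)(2T+1)$$
layers outside $O$ have a point during $[t-2T,t]$. Each point is counted for at most $2T+1$ crowded times, and there are at least $|B|/(T+1)$ crowded times. This gives the required weight. ∎

## IV. NP-hardness of the distance of bicycle codes

We reduce from Clique. The labelling of vertices follows the idea used for circulant graphs by Codenotti, Gerace and Vigna [21].

*Proof of Theorem 2.* Problem 1 is in NP, with a logical operator as the witness. Let $G$ be a graph with at least one edge, and let $k\ge3$. Label the vertices by independent integers $s_v\le s$. Put $D=\{s_u-s_v: uv\text{ is an edge}\}$, taking both orders of each edge.

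We first show that $G$ has a $k$-clique if there are integers $\xi_0,\dots,\xi_{k-1}$ with all pairwise differences in $D$. Write $\xi_t-\xi_0=s_{u_t}-s_{v_t}$ for $t\geq1$. By independence, any two of the edges $(u_t,v_t)$ agree in exactly one coordinate, and their other coordinates are adjacent. It follows that they all agree in the same coordinate. Their endpoints then form a $k$-clique.

Take $\chi=1$, $T=k-1$, and
$$S=k(s+2),\quad c'=2S(k-1)(|D|-1),\quad K_1=kc'+2S,\quad K=3K_1 .$$
The terms are $K_1-1$ copies of $1$, and $S$ copies of $1+z^ey^\tau$ for each $e\in D$ and $1\le\tau\le T$. Apart from $j(p)$ and the binomials, each point costs $K_1$. If the slices $t-T,\dots,t$ are single points $z^{\xi_{t-T}},\dots,z^{\xi_t}$, the binomials cost
$$c'+2S\cdot\#\{1\le \tau\le T:\xi_t-\xi_{t-\tau}\notin D\} \tag{4}$$
at time $t$.

Form the code (1) with $M\equiv1\pmod k$. Let $L$ be a power of $k$, and put $d_1=WL+K_1L+K_1L/k$. Let $\ell$ be the least multiple of $M$ that exceeds $(2w+1)d_1$ and is $1$ modulo $k$. Then $\gcd(\ell,L)=1$.

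Suppose $G$ has a $k$-clique. Let one point run cyclically through its labels. Then $|j(p)_t|\le s+2$, and Lemma 1 gives
$$d\le(W+K_1+c'+s+2)L=d_1-SL/k<d_1-L .$$

Suppose $G$ has no $k$-clique. We show that $d\ge d_1$. Otherwise, part 2 of Lemma 1 supplies $p$ and $B$. Every slice pays at least $K_1$ in that bound. A slice that is in $B$, or has more than one point, pays at least $3K_1$. Divide time into blocks of length $k$, and let each such slice give $K_1$ to its own block and $K_1$ to the next.

A block that receives nothing avoids $B$, and it and its predecessor consist of single points. Some difference within the block lies outside $D$, so by (4) its binomials cost at least $kc'+2S=K_1$. Every block thus pays an extra $K_1$, which gives $d\ge d_1$.

Finally, $n\le\mathrm{poly}(|G|)L^2$. Taking $L$ polynomially large gives $L\ge n^{1/2-\varepsilon}$. ∎

## V. Undecidability of the distance of a family

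From now on $\chi=3$. Put $Y=z^2y$, and identify $(\xi,t)\in\mathbb Z^2$ with the monomial $z^\xi Y^t$. Its *colour* is $\xi\bmod3$. We unroll cycles periodically in time. The odd cycles are then the sets that are invariant under
$$(\xi,t)\mapsto(\xi-2L,t+L) \tag{5}$$
and have a finite odd number of points of each colour in each slice.

### A. A machine with three particles

A *rule* $\kappa$ has a displacement $\delta_\kappa\equiv1\pmod3$ and two *sides* $\kappa1,\kappa2$. Each side has an incoming velocity, a jump and an outgoing velocity.

For the program of Fact 1, put
$$w_q=36q,\qquad v_q=(\mu_q+1)w_q,\qquad u_q=(\mu_q-1)w_q .$$
These numbers and $\mu_qw_q$ are nonzero multiples of 6, and the pair $(v_q,u_q)$ determines $q$. Let $\nu_0=2^i\nu_*$ be the initial register. We use the following rules, where $q$ is any state, $e$ is an integer, and $q'=\mathrm{next}(q,\mu_qe\bmod 6)$.

| Rule | Incoming | $\delta_\kappa$ | Jumps | Outgoing |
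|---|---|---|---|---|
| mirror, $0\le e<v_q$ | $(0,-v_q)$ | $6e+1$ | $(0,-2e)$ | $(0,v_q)$ |
| step, $0\le e<w_q$, $\mu_qe\in\mathbb Z$ | $(v_q,u_q)$ | $12e+1$ | $((\mu_q+1)e,(\mu_q-1)e)$ | $(-v_{q'},u_{q'})$, or $(1,2)$ if $q'$ is halt |
| reset | $(2,0)$ | $-6\nu_0-2$ | $(0,0)$ | $(0,0)$ |
| start | $(1,0)$ | $1$ | $(0,0)$ | $(-v_1,u_1)$ |

The input enters only through the displacement of the reset rule. Let $\mathcal V$ be the set of velocities in the table.

A *strand* is a function $\xi:\mathbb Z\to\mathbb Z$ with designated *events* at distinct times. Each event has a side as its *type*. Between events the strand has a constant velocity $v\in\mathcal V$, meaning $\xi(t+1)=\xi(t)+6v$. It reaches an event at $(\xi(t),t)$ with the incoming velocity of its type, and leaves with the outgoing velocity. Six times the jump is added to the move from $t$ to $t+1$.

Two events form a *collision* if their types are $\kappa1,\kappa2$ and the second is displaced from the first by $(\delta_\kappa,0)$. Three strands of distinct colours form a *run* on a time interval if all their events in that interval belong to collisions.

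**Lemma 2.** *If the program does not halt on $\nu_0$, every run has at most four resets. If it halts, there is a periodic run with one reset per period. The least time between its collisions tends to infinity with $\nu_*$, uniformly in $i$.*

*Proof.* Consider a halting step in a run. Call its two strands the ball and the piston, and the third strand the wall. Because of the colours, only the ordered pairs (wall, ball), (ball, piston) and (piston, wall) can collide. List velocities in the order wall, ball, piston. The table leaves only one possible kind of next collision in each of these situations:
$$(*,1,2)\xrightarrow{\text{reset}}(0,1,0)\xrightarrow{\text{start}}(0,-v_1,u_1),$$
$$(0,-v_q,u_q)\xrightarrow{\text{mirror}}(0,v_q,u_q)\xrightarrow{\text{step}}\cdots$$

After the start, translate so that the wall is at $0$. The ball and piston are then at $6p_1+1$ and $6p_2+2$ for integers $p_1,p_2$. The displacements of the reset and start rules give $p_1=p_2=\nu_0$.

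Suppose ball and piston leave $p_1=p_2=\nu$ with velocities $(-v_q,u_q)$. The mirror negates the ball's position and velocity. After it, at time $\tau$ from their departure,
$$p_1=v_q\tau-\nu,\qquad p_2=\nu+u_q\tau,\qquad p_2-p_1=2(\nu-w_q\tau).$$
A step with parameter $e$ therefore requires $\nu=w_q\tau+e$. At that moment $p_1=\mu_qw_q\tau-e$ and $p_2=\mu_qw_q\tau+e$. The jumps take both to $\mu_q\nu$, and $\mu_q\nu\equiv\mu_qe\pmod6$. So the collisions follow the program for as long as they continue.

If the program does not halt, a run thus has at most one halting step. Each reset uses up a strand of velocity 2, and only a halting step creates one. On any finite interval there are at most three such strands initially, so there are at most four resets.

If the program halts, perform all the collisions above. After the halting step, ball and piston leave $2\nu_*$ with velocities 1 and 2. They reach $\nu_0$ after $\nu_0-2\nu_*$ and $(\nu_0-2\nu_*)/2$ steps, so the reset and the start can take place. The run then repeats. Since $\nu\ge\nu_*$ throughout and $\nu_0\ge4\nu_*$, all times between collisions are $\Omega(\nu_*)$. ∎

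### B. Marking the events

Let
$$\Pi=(1+z^{-6}Y^3)\prod_{v\in\mathcal V}(1+z^{6v}Y),\qquad \theta=(1+z^6)\Pi ,$$
and let $\Delta$ be the degree of $\Pi$ in $Y$. Multiplication by $\Pi$ kills every straight trajectory with velocity in $\mathcal V$.

Let $N$ be an integer, fixed below. To each side $k$ and each $1\le i\le N$ assign a delay $\tau_{k,i}=(2\Delta+1)5^e$, using a different $e\ge1$ for each pair. Put $R=\max\tau_{k,i}+\Delta+1$.

Take a strand whose events are at least $7R$ apart. We *mark* an event of type $k$ at time $t$ by moving some single points of the strand:

- The point at each time $t-\tau_{k,i}$ moves right by 6.
- The point at time $t-R$ moves right by $6f_k$, for a positive integer $f_k$.

The result is a *marked strand*. Its *letters* are the integers $(\xi(t)-\xi(t-1))/6$. We also admit the *idle* strands as marked strands. These have no events and repeat the letters $f,0,-1-f$. They too are killed by $\Pi$.

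Marked strands correspond to bi-infinite walks in a finite labelled graph. There is a vertex with a loop labelled $v$ for each $v\in\mathcal V$. For each side there is a path of length $7R$ from its incoming to its outgoing velocity, beginning with the move into time $t-R$. A separate 3-cycle describes the idle strands.

Choose $f$ and the $f_k$ so that $f$ and the first letters of these paths are distinct and larger than all other letters. Then the last $7R$ letters of a walk determine its last edge. Indeed, the most recent of these special letters locates the walk, and if there is none, the last edge is a loop.

Put $T=7R+1$. A *history* is the word of a walk of length $T$. A colour class of a cycle is *regular at $t$* if it has exactly one point in each of the slices $t-T,\dots,t$, and its moves there spell a history.

A history determines its last two edges, so consecutive histories fit together into a walk. Hence a class that is regular throughout an interval agrees with a marked strand on that interval and on the $T$ preceding slices.

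For a marked strand $\gamma$, the set $\Pi\gamma$ is a disjoint union of finite *signals* $\sigma_E$, one for each event $E$. Let $k$ have incoming velocity $v$, and put $P_{k,i}=-\tau_{k,i}\cdot(6v,1)$. The signal of an event of type $k$ at the origin is the disjoint union
$$\sigma_k=\sigma_k'\ \cup\ \bigcup_{i=1}^N(P_{k,i}+\theta),$$
where addition denotes translation in $\mathbb Z^2$. The set $\sigma'_k$ comes from the point at time $-R$ and from the change of course, and has at most $(\Delta+2)|\Pi|$ points. All of $\sigma_k$ lies in the times $[-R,\Delta]$.

Define
$$D=\{(\delta_\kappa,0)+P_{\kappa2,l'}-P_{\kappa1,l}\ :\ \kappa\text{ a rule},\ 1\le l,l'\le N\},$$
$$\mathrm{ov}(E,E')=\#\{(P,P')\in\sigma_E\times\sigma_{E'}:P'-P\in D\}.$$
The listed elements of $D$ have distinct time coordinates, all less than $R$ in absolute value. We say that $E,E'$ *interact* if $\mathrm{ov}(E,E')>0$. In that case their times differ by at most $3R$, and the colour of $E'$ is one more than that of $E$. So an event interacts with at most one event on each other strand.

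**Claim 2.** *There is a constant $C_0$, independent of $N$ and $\nu_0$, such that:*

- *(a) If the types of $E,E'$ are not $\kappa1,\kappa2$ for any rule $\kappa$, then $\mathrm{ov}(E,E')\le C_0N$.*
- *(b) If they are, but the events do not form a collision, then $\mathrm{ov}(E,E')\le(|\theta|-1)N^2+C_0N$.*
- *(c) If the events form a collision, then $\mathrm{ov}(E,E')\ge|\theta|N^2$.*

The proof is in the appendix. Fix $N$ with $N^2-5C_0N\ge6$, and let $\mathrm{ov}_\kappa$ be the overlap in a collision of rule $\kappa$.

For large $\nu_0$, the number $\mathrm{ov}_\kappa$ does not depend on $\nu_0$. Indeed, the vectors of $D$ coming from the reset are then too long to contribute to any other collision. They are also the only vectors contributing to a reset, where the displacement cancels.

Fix $\nu_*$ to be a power of 5 so large that this holds for all $\nu_0\ge\nu_*$, and that the periodic runs of Lemma 2 have collisions at least $7R$ apart.

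### C. The list of terms

The next claim, also proved in the appendix, lets us assign a price to each history.

**Claim 3.** *There is an integer $S\ge1$, depending only on the set of histories, with the following property. Let $U$ map histories to nonnegative integers, and let $K_0\ge0$ be an integer. Then there are an integer $\lambda$ and a list of terms in $\mathbb F_2[z^{\pm3},Y]$, of degree at most $T$ in $Y$, such that for each colour class $\gamma$ with $\gamma_t\neq0$, the sum $\sum_\alpha|(\alpha\gamma)_t|$*

- *equals $\lambda+S\,U(\eta)$ if $\gamma$ is regular at $t$ with history $\eta$;*
- *is at least $\lambda+K_0$ otherwise.*

The *price* of a side of rule $\kappa$ is $\mathrm{ov}_\kappa$, except that the first side of the reset has price $\mathrm{ov}_\kappa-1$. If the history $\eta$ ends at the time of an event of type $k$, put
$$U(\eta)=U_0+\mathrm{price}(k)-2|D||\sigma_k| .$$
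Otherwise put $U(\eta)=U_0$. The constant $U_0$ is chosen to make $U$ nonnegative.

Our list has three parts, all of degree at most $T$ in $Y$:

1. For each letter $s$, take $|s|$ copies of $1+z^{6s}Y$.
2. Take the terms of Claim 3, with $K_0$ fixed below.
3. For each $(\xi,\tau)\in D$, take $S$ copies of $Y^R(1+z^{-\xi}Y^{-\tau})\Pi$.

The first two parts act on each colour separately. A strand with current letter $s'$ pays $2|s'|$ through $j(p)$, and pays $2\sum_{s\neq s'}|s|$ through part 1. The sum does not depend on $s'$. Put
$$c_1=3\Big(1+2\sum_s|s|+SU_0\Big),\qquad c_0=3\lambda+c_1 .$$
Three straight or idle strands of distinct colours then cost exactly $c_0$ per slice.

For three marked strands of distinct colours and a finite time interval $I$, define
$$F(I)=\sum_E\mathrm{price}(E)-2\sum_{(E,E')}\mathrm{ov}(E,E'),$$
where the sums run over events with times in $I$.

**Lemma 3.** *There is an integer $C_1$, independent of $\nu_0$ and $K_0$, such that for all such strands and intervals*
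$$\Big|\sum_{t\in I}\mathrm{cost}_t-c_0|I|-S\,F(I)\Big|\le C_1. \tag{6}$$
*If the strands come from a run on $I$, then $-F(I)$ is the number of resets in $I$. If the program does not halt on $\nu_0$, then $F(I)\ge-4$ whether or not they come from a run.*

*Proof.* Let $\sigma$ be the union of the signals of the events in $I$. If we put $\sigma$ in place of $\Pi p$, then part 3 has total weight
$$S\Big(2|D||\sigma|-2\sum_{(E,E')}\mathrm{ov}(E,E')\Big).$$
This differs from the actual contribution of part 3 on $I$ only in slices within $3R$ of an end of $I$. In either count a slice contributes at most $6S|D||\Pi|$. Adding the other costs cancels $2S|D||\sigma|$ and gives (6).

An event belongs to at most one collision. The two events of a collision together contribute $0$ to $F(I)$, or $-1$ for a reset. Two different collisions share a strand, since there are only three strands. They are therefore at least $7R$ apart and do not interact. This proves the statement about runs.

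In general, call an event *unmatched* if it belongs to no collision. By the preceding paragraph, every interacting pair other than a collision contains an unmatched event.

An interacting pair of kind (b) in Claim 2 consists of two unmatched events. For if one were matched, its partner would lie on the strand of the other, within time $3R$, and so would be that other event. An event lies in at most one pair of kind (b), since its type fixes the other colour.

Split the subtracted amount $2\,\mathrm{ov}$ of each pair of kind (b) equally between its events. Charge the amount for a pair of kind (a) to an unmatched member. Each unmatched event then contributes at least
$$|\theta|N^2-1-\big((|\theta|-1)N^2+C_0N\big)-4C_0N\ \ge\ 5 .$$
Suppose there are $m$ unmatched events. Deleting their times leaves at most $m+1$ runs, and deletes at most $m$ resets. (For this count, replace any idle strand by a straight one.) If the program does not halt, Lemma 2 bounds the number of resets by $4(m+1)+m$. Hence $F(I)\ge5m-(5m+4)=-4$. ∎

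### D. Proof of Theorem 1

Put $C_2=C_1+4S$ and $K_0=c_1+C_2$. This fixes the list of terms and $c_0$. Form the code (1) with $K=c_0+C_2$, and put $c=3W+c_0$.

None of these constants depends on $\nu_0$. The only dependence on $\nu_0$ in the list is a factor $z^{6\nu_0}$, in the second summand of each term of part 3 that comes from the reset. So
$$a=1+x^{3M},\qquad b=b_0+x^rb_1,\qquad r=6M\nu_0,$$
for fixed $b_0,b_1$. By Fact 1, $r$ is computable from $\mathsf M$. Since $w=O(r)$, we can fix a multiple $C$ of $3M$ such that $\ell=CrL$ always exceeds $(2w+1)cL$.

*An upper bound for every machine.* An idle strand $\gamma$ is invariant under $y^3=z^{-6}Y^3$. The strands $\gamma,y\gamma,y^2\gamma$ have distinct colours, and their union is invariant under $y$. It is therefore an odd cycle for every admissible $L$, with $3L$ points and cost $c_0$ per slice. Lemma 1 gives $d_r(L)\le cL$. In particular, part 2 of that lemma applies.

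*Suppose $\mathsf M$ does not halt.* Take $p$ and $B$ from part 2 of Lemma 1. Call $t$ *good* if $t\notin B$ and all three colour classes are regular at $t$. By Lemma 3, a finite interval $I$ of good times costs at least $c_0|I|-C_2$.

If all times are good, apply this to more and more periods. It follows that one period costs at least $c_0L$.

Otherwise, the number of maximal good intervals in $\mathbb Z_L$ is at most the number of bad times. A bad time in $B$ pays $K=c_0+C_2$. Any other bad time pays at least $3\lambda+K_0=c_0+C_2$, by Claim 3. The total is again at least $c_0L$. In both cases
$$d_r(L)\ge3WL+c_0L=cL .$$

*Suppose $\mathsf M$ halts.* Mark the periodic run of Lemma 2, and let $P$ be its period. Put $L_2=\lfloor L/(3v_1)\rfloor$ and $L_1=L-L_2\ge L/2$.

For $0\le t<L_1$, use the slices of the marked run. For $L_1\le t<L$, use the three points
$$\xi=i-6v_1(t-L_1),\qquad i=0,1,2 .$$
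Extend by (5). Every slice has one point of each colour, so this is an odd cycle with $3L$ points.

The run is bounded in space, and $6v_1L_2=2L+O(1)$. So the moves across the two seams are bounded independently of $L$, and the slices within $T$ of a seam cost $O(1)$ in total. The other slices of the straight part cost $c_0$ each. Lemmas 1 and 3 now give
$$d_r(L)\le cL-SL_1/P+O(1).$$
Any positive $\varepsilon<S/(2P)$ works. ∎

**Corollary 3.** *Problem 2 is undecidable. No computable function of $r$ bounds the first $L$ at which the formula fails, over those $r$ for which it fails. If ZFC is consistent, there is an $r$ for which the formula holds for all $L$ not divisible by 3, but ZFC does not prove this.*

*Proof.* The first statement is immediate from Theorem 1. Each $d_r(L)$ is computable, so a computable bound would decide Problem 2. For the last statement, let $\mathsf M$ search for a contradiction in ZFC. Theorem 1 is provable in ZFC, so a proof of the formula would prove the consistency of ZFC, contrary to Gödel's second incompleteness theorem. ∎

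The long tori in Theorem 1 can be replaced by square ones. Substitute $y^{Cr}$ for $y$ and use the torus with both sides $CrL$. The code splits into $Cr$ copies of the previous one and has the same distance.

## VI. Conclusion

We have shown that distance formulas for BB families are undecidable at a fixed, large check weight. We have also shown that the distance of a single BB or generalized bicycle code of unrestricted check weight is NP-hard. The codes of Theorem 1 are algebraically simple: the map $(f,g)\mapsto(f+Ag,g)$ is a CNOT circuit of constant depth that produces them from disjoint toric codes with twisted boundary conditions. Knowing such an equivalence explicitly therefore does not let one determine the distance of the family.

Two limitations remain. Our check weight is far above the values used in practice, and the theorems say nothing about weight six. Also, the relative gap in Theorem 1 depends on the machine, so it does not exclude approximating the leading coefficient to a prescribed accuracy. It would be interesting to find the least check weight at which undecidability appears.

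## Appendix: Proofs of the claims

*Proof of Claim 1.* Let $Z=U\cup P_2$. For $m\in P_0$, let $e(m)$ be the number of $\rho\in O^*$ with $m+\rho\notin Z$.

For such a $\rho$, the hypothesis gives $m+\rho-o\in P_1$ with $o\notin\{0,\rho\}$. Applying it again gives $m+2\rho-o-o'\in Z$ for some $o'\in O\setminus\{\rho\}$, where $o'=0$ covers membership in $U$. So this $\rho$ yields two elements of $Z$. Every other $\rho$ yields the element $m+\rho$.

In each of these expressions, $\rho$ is the only offset with a positive coefficient. By independence and $M>8\max o_i$, all the elements are distinct modulo $M$. Hence $|Z|\ge W+e(m)$.

For distinct $m,m'\in P_0$, independence also shows that $m+O^*$ and $m'+O^*$ share at most one element. Hence $|Z|\ge2W-1-e(m)-e(m')$. Adding the bounds for $m$, for $m'$ and for the pair gives $3|Z|\ge4W-1$. ∎

*Proof of Claim 2.* Let $E,E'$ have types $k,k'$ and times $t,t'$. There are $O(N)$ pairs of points that involve $\sigma'_k$ or $\sigma'_{k'}$.

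Any other counted pair uses the $i$th copy of $\theta$ in $\sigma_E$, the $i'$th copy in $\sigma_{E'}$, and the vector of $D$ indexed by some $(\kappa,l,l')$. Each choice of these indices gives at most $|\theta|$ pairs. Comparing times shows that
$$\Phi=\tau_{k,i}+\tau_{\kappa2,l'}-\tau_{k',i'}-\tau_{\kappa1,l}$$
is within $\Delta$ of $t-t'$. Since $\Phi$ is a multiple of $2\Delta+1$, its value is determined by $t-t'$. Expansions in base 5 with digits in $[-2,2]$ are unique, so $\Phi$ is also determined as a formal sum of delays.

Suppose this formal sum is nonzero. Then at most one positive term cancels a negative one. There are $O(1)$ choices for the rule and the cancelling positions, and at most $N$ for the common index. The remaining terms are determined up to order. This gives $O(N)$ pairs in all.

Suppose the formal sum is zero, as it is for a collision. Since $\kappa1\ne\kappa2$, we must have $(k,i)=(\kappa1,l)$ and $(k',i')=(\kappa2,l')$. This is impossible in case (a). Otherwise there are exactly $N^2$ choices. Each gives $|\theta\cap(\theta+V)|$ pairs, where $V$ is the displacement from $E$ to $E'$ minus $(\delta_\kappa,0)$.

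For a collision $V=0$, and this number is $|\theta|$. Otherwise it is at most $|\theta|-1$, because no nonzero translation preserves a finite nonempty subset of $\mathbb Z^2$. None of the implied constants depends on $N$ or on the displacements of the rules. ∎

*Proof of Claim 3.* Identify the positions of the given colour with $\mathbb Z$, in units of 3. Let $m$ bound the distance between any two points of a history. Put
$$\Omega=\big([-2m,2m]\times\{0\}\big)\cup\big([-m,m]\times[-T,-1]\big),\qquad S=2^{|\Omega|-1}.$$
For $\omega\subseteq\Omega$ let $\alpha_\omega=\sum_{(i,\tau)\in\omega}z^{-3i}Y^{-\tau}$. The coefficient of $\alpha_\omega\gamma$ at $(\zeta,t)$ is the parity of $|\omega\cap\pi_\zeta|$, where $\pi_\zeta=(\gamma-(\zeta,t))\cap\Omega$.

Define a function $G$ on subsets of $\Omega$. Put $G(\pi)=0$ if $\pi$ omits the origin. Put $G(\pi)=U(\eta)$ if $\pi$ is the trajectory with history $\eta$ ending at the origin. Put $G(\pi)=K_0$ otherwise. Take
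$$c_\omega=\Lambda-\sum_\pi G(\pi)(-1)^{|\omega\cap\pi|}$$
copies of $\alpha_\omega$, where the integer $\Lambda\ge K_0$ is large enough to make every $c_\omega$ nonnegative. Orthogonality of characters gives, for $\pi\ne\emptyset$,
$$\sum_{\omega:\ |\omega\cap\pi|\text{ odd}}c_\omega=S\big(\Lambda+G(\pi)\big).$$
The total weight at time $t$ is therefore
$$S\Lambda\cdot\#\{\zeta:\pi_\zeta\neq\emptyset\}+S\sum_{\zeta\in\gamma_t}G(\pi_\zeta).$$

Fix $\zeta_0\in\gamma_t$ and put $\lambda=S\Lambda(4m+1)$. The $4m+1$ positions within $2m$ of $\zeta_0$ all have nonempty patterns. A further position has a nonempty pattern exactly when $\gamma_t$ has another point, or one of the previous $T$ slices has a point farther than $m$ from $\zeta_0$. In that case $\gamma$ is not regular at $t$, and the weight is at least $\lambda+K_0$.

In the remaining case, $\pi_{\zeta_0}$ displays all of $\gamma$ during $[t-T,t]$. The weight is then $\lambda+S\,G(\pi_{\zeta_0})$, as required. ∎

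## References

[1] A. Kitaev, "Fault-tolerant quantum computation by anyons," *Ann. Phys.* 303, 2003; arXiv:quant-ph/9707021.

[2] A. Kovalev and L. Pryadko, "Quantum Kronecker sum-product low-density parity-check codes with finite rate," *Phys. Rev. A* 88, 2013.

[3] S. Bravyi, A. Cross, J. Gambetta, D. Maslov, P. Rall and T. Yoder, "High-threshold and low-overhead fault-tolerant quantum memory," *Nature* 627, 2024.

[4] H. Bombín, "Structure of 2D topological stabilizer codes," *Commun. Math. Phys.* 327, 2014.

[5] J. Haah, "Classification of translation invariant topological Pauli stabilizer codes for prime dimensional qudits on two-dimensional lattices," *J. Math. Phys.* 62, 2021.

[6] Z. Liang, K. Liu, H. Song and Y.-A. Chen, "Generalized toric codes on twisted tori for quantum error correction," arXiv:2503.03827.

[7] E. Sabo, M. B. Can and D. Marquis, "Spectral theory of semisimple bivariate bicycle codes," arXiv:2608.27565.

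[8] M. Rowshan and S. Devitt, "Logical operator decomposition for distance analysis of bivariate bicycle codes," arXiv:2609.39395.

[9] A. Vardy, "The intractability of computing the minimum distance of a code," *IEEE Trans. Inf. Theory* 43, 1997.

[10] U. Kapshikar and S. Kundu, "On the hardness of the minimum distance problem of quantum codes," *IEEE Trans. Inf. Theory* 69, 2023; arXiv:2203.04262.

[11] E. Grigorescu, V. Jha and E. Samperton, "On the hardness of approximating minimum distances of quantum codes," arXiv:2509.21469.

[12] R. Ostrovsky, "Metric self-dual completion and optimal additive hardness for quantum and graph-state distance," arXiv:2609.22669.

[13] U. Kapshikar, "Hardness of approximating quantum code distance beyond $\sqrt N$," arXiv:2609.33956.

[14] M. Walters and M. Turner, "Minimum weight decoding in the colour code is NP-hard," arXiv:2603.04234.

[15] S. Gu, L. Wang and A. Kubica, "The color code, the surface code, and the transversal CNOT: NP-hardness of minimum-weight decoding," arXiv:2603.22064.

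[16] R. Berger, "The undecidability of the domino problem," *Mem. Amer. Math. Soc.* 66, 1966.

[17] D. Gottesman and S. Irani, "The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems," arXiv:0905.2419.

[18] T. Cubitt, D. Pérez-García and M. Wolf, "Undecidability of the spectral gap," *Nature* 528, 2015.

[19] M. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967, Chapter 14.

[20] J. Durand-Lose, "Abstract geometrical computation: Turing-computing ability and undecidability," *Computability in Europe*, 2005.

[21] B. Codenotti, I. Gerace and S. Vigna, "Hardness results and spectral techniques for combinatorial problems on circulant graphs," *Linear Algebra Appl.* 285, 1998.
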